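# How Plain Fees Can Divide a Coin Among Miners

Claude

*Autonomous unpublished manuscript*

## Abstract

A plain transaction fee goes to whichever miner includes the transaction. Since such fees ignore identities, one might expect them to reward miners in proportion to hashrate. We ask which divisions of a budget they can produce once transactions may conflict and carry timelocks.

We answer this question for the Unpredictable Censor-Only Blockchain Game, with at least two non-colluding rational miners who know all hashrates and whose strategies depend only on the chain. For distinct hashrates $\lambda_j$, the closure of the set of equilibrium revenue vectors $u$ is an explicit polytope. Besides non-negativity and the budget, there are only two constraints. Rational miners satisfy $u_j\ge\frac{\lambda_j}{\lambda_j+\lambda_k}u_k$, and myopic miners earn the most per unit of hashrate. Every interior point is the revenue vector of the unique equilibrium of a finite, possibly exponentially large, tree of transactions.

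Without myopic hashrate, one tree can serve any finite list of hashrate distributions. For instance, it can pay each of the $m$ miners $(1-\varepsilon)/m$ of a coin in expectation, whichever listed distribution is the true one. We also obtain a tight bound on economies of scale, show that it fails under predictable leader selection, and determine, to within one victim fee, the cost of a fully successful timelock bribe made of plain fees.

## 1. Introduction

Analyses of miner incentives depend on what a user can promise to miners. The framework of Avarikioti, Fuchsbauer, Keer, Maffei and Regen [1] contains two kinds of promise. A general *fee function* may inspect the whole chain and pay any miner. A *plain fee*, as in Bitcoin, is a fixed amount paid to the includer. A fee function can divide a budget arbitrarily, whereas a single plain fee divides it proportionally in expectation.

Several plain fees behave differently. Consider the timelock bribing game of [1] with two miners of hashrates $0.4$ and $0.6$. One transaction pays $1/2$ now, and a conflicting one pays $1$ from the next round on. The small miner includes the first transaction, while the large miner waits for the second. Their expected revenues are $0.44$ and $0.36$, so *the smaller miner earns more in absolute terms*.

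The effect can be reversed. Offer a transaction paying $0.4$, and a conflicting free transaction that starts the previous example in the next round. Now the large miner takes the immediate fee and the small miner passes it up. The revenues become $0.176$ and $0.384$, or $0.44$ and $0.64$ per unit of hashrate.

Plain fees can thus tell miners apart, because miners of different sizes value the future differently. This raises the question: **which divisions of a budget can be produced by plain fees alone?** To our knowledge, it has not been studied. Work on timelock bribing fixes a particular bribe or pays miners through a contract [1]–[4], and work on reward allocation treats static rules [5], [6].

### 1.1. Our Contributions

We characterise these divisions in the Unpredictable Censor-Only Blockchain Game (U-COBG) of [1], under the assumptions of Section 2. The constraints on rational miners arise because one miner can always copy another's block. Our main result is that nothing further stands in the way, apart from the budget and the advantage of myopic miners.

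**Summary of Contributions**

- We prove linear inequalities that hold in every equilibrium of every finite set of plain-fee transactions (Theorem 3.2).
- We implement every interior point of the resulting polytope exactly, with a unique equilibrium (Theorem 3.3). For distinct hashrates, this characterises equilibrium revenues up to closure. For tied hashrates, it does so for symmetric equilibria.
- We show that paying out the entire budget in bounded time forces proportionality (Theorem 3.4). Without myopic hashrate, leaving any $\varepsilon>0$ unspent permits equal shares, simultaneously for a finite list of distributions (Corollary 4.1).
- We derive consequences for economies of scale and timelock bribing (Sections 4.2 and 4.3).

**Paper Organisation.** Section 2 gives the model and Section 3 the characterisation. Section 4 contains three case studies, Section 5 compares with earlier work, and Section 6 concludes. The longer proofs are in Appendix A.

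## 2. Model

### 2.1. The Blockchain Game

A *hashrate distribution* $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_m)$ sums to one. Miners $1,\dots,m$ are *rational*, with $m\ge2$ and $0<\lambda_1\le\dots\le\lambda_m$. Index $0$ stands for the *myopic* hashrate, and we drop it from all vectors when $\lambda_0=0$. The distribution is common knowledge among the miners.

In each round $t=0,1,\dots$, a leader is drawn independently from $\boldsymbol\lambda$ and appends one block. Nobody learns the leader in advance, and there are no forks. A *chain* is a finite sequence of blocks. It records transactions but not the identities of leaders.

**Definition 2.1 (Plain Mempool).** A *plain mempool* is a finite, publicly known set of transactions, each paying a fixed non-negative fee to its includer, together with a rule stating which blocks may extend each chain. The empty block is always valid, and no transaction can be included twice. The *budget* is the largest total fee on a valid chain.

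The validity rule is otherwise arbitrary. It covers conflicts, dependencies, timelocks and block size limits.

**Definition 2.2 (Equilibrium).** A *strategy* maps each valid chain to a distribution over valid next blocks. In an *equilibrium*, the myopic strategy uses only blocks of maximal total fee, and after every valid chain each rational miner's strategy maximises its expected future fees. The equilibrium is *symmetric* if rational miners of equal hashrate use the same strategy.

We write $V_j(h)$ for the expected fees of $j$ after chain $h$, and $u_j$ for its expected fees in the whole game. When the rational hashrates are distinct, every equilibrium is symmetric. As in [1], miners do not collude: a known coalition is modelled as one miner.

### 2.2. Fee Trees

Our constructions use a simple kind of mempool.

**Definition 2.3 (Fee Tree).** A *fee tree* is a finite rooted tree whose edges are transactions with positive real fees. Edges leaving the same node conflict, and an edge becomes valid one round after its parent edge is included.

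One can think of each node as a coin and of its edges as pre-signed spends with a relative timelock of one block. The sponsor commits to the tree and recovers whatever remains at a leaf.

**Definition 2.4 (Strict Tree).** A single node is *strict*, with value $0$. Suppose that the root edges $a$ have fees $f_a$ and lead to strict subtrees with values $V^a$. The tree is *strict* if each rational miner $j$ has a unique edge $a_j$ maximising $f_a+V^a_j$ and, when $\lambda_0>0$, a unique edge $a_0$ has the largest fee. Its value is
$$V_j=\lambda_jf_{a_j}+\sum_i\lambda_iV_j^{a_i}.$$

**Lemma 2.5 (A.1).** *A strict tree has exactly one equilibrium. It is symmetric, each leader $j$ immediately includes the edge $a_j$ at the current node, and the revenue vector is the value of the tree.*

## 3. Implementable Divisions

### 3.1. Necessary Conditions

Let $\Lambda_j$ be the total hashrate of the rational miners whose hashrate equals $\lambda_j$. For rational $j,k$ with $\lambda_j\ne\lambda_k$, define
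$$c_{jk}=\min\Big\{\frac{\lambda_j}{\lambda_k},\ \frac{\Lambda_j}{\Lambda_j+\lambda_k}\Big\}<1 .$$
For distinct hashrates, $c_{jk}=\lambda_j/(\lambda_j+\lambda_k)$.

**Definition 3.1 (Admissibility).** A pair $(u,B)$ is *admissible for $\boldsymbol\lambda$* if rational miners of equal hashrate have equal entries in $u$, and:

- **(P1)** $u_j\ge0$ for all $j$, and $\sum_ju_j\le B$;
- **(P2)** $u_j\ge c_{jk}u_k$ for all rational $j,k$ with $\lambda_j\ne\lambda_k$;
- **(P3)** if $\lambda_0>0$, then $u_0/\lambda_0\ge u_k/\lambda_k$ for all rational $k$.

The pair has *slack* $\varepsilon$ if all these inequalities hold with a margin of at least $\varepsilon$.

**Theorem 3.2 (A.2).** *Consider an equilibrium of a plain mempool of budget at most $B$ in U-COBG.*

*(i) Its revenue vector satisfies (P1), (P3) and, for all rational $j\neq k$,*
$$u_j\ \ge\ \frac{\lambda_j}{\lambda_j+\lambda_k}\,u_k .$$

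*(ii) If the equilibrium is symmetric, then $(u,B)$ is admissible.*

*Both statements also hold for $V(h)$ after any valid chain $h$.*

The proof uses that neither of $j$ and $k$ wants to copy the other's block. This bounds $V_j-c_{jk}V_k$ from below by its average one round later, under a modified leader distribution in which some of $j$'s weight is moved to $k$.

### 3.2. Sufficient Conditions

**Theorem 3.3 (A.3).** *Let $\mathcal L$ be either a single hashrate distribution, or a finite set of distributions that all have $\lambda_0=0$. There are constants $C,N$, depending only on $\mathcal L$, with the following property. Let $0<\varepsilon<1$, and for each $\boldsymbol\lambda\in\mathcal L$ let $(u^{\boldsymbol\lambda},1)$ be admissible with slack $\varepsilon$. Then there is one fee tree, of budget at most $1$ and depth at most $C\varepsilon^{-N}$, that is strict with value exactly $u^{\boldsymbol\lambda}$ under every $\boldsymbol\lambda\in\mathcal L$.*

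The distributions in $\mathcal L$ may have different numbers of miners, and their targets can be chosen independently. The bound concerns the number of blocks. The number of transactions may be exponential in the depth.

Points of positive slack always exist: give each rational miner a small amount $t$, and set $u_0=2t\lambda_0/\lambda_1$. They are therefore dense in the polytope $\{u:(u,1)\text{ is admissible}\}$. By Theorems 3.2 and 3.3, **this polytope is the closure of the set of symmetric equilibrium revenues of plain mempools of budget at most one.**

The proof has three steps. We first show that the implementable pairs $(u,B)$ contain a ball. Next, for every linear functional that is negative on some admissible pair, we design one round of choices after which the functional has increased, whichever choice is made. Finally, we use such rounds to move the ball to a multiple of the target, one tree level at a time.

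Slack in the budget cannot be avoided.

**Theorem 3.4 (A.4).** *Suppose that an equilibrium of a plain mempool of budget $B$ in U-COBG pays out $B$ within a fixed number of rounds with probability one. Then $u_j=\lambda_jB$ for all $j$.*

The divisions of a whole coin that strict trees can approach thus form a face of the polytope, but only the proportional one is attained.

## 4. Case Studies

### 4.1. Equal Shares Without Identities

**Corollary 4.1.** *Fix an integer $S\ge2$, an exponent $0\le p<1$ and $0<\varepsilon<1$. There is one fee tree of budget at most $1$ with the following property. However $S$ indivisible units of hashrate are divided among $m\ge2$ rational miners, with no myopic hashrate, the unique equilibrium of U-COBG gives*
$$u_j=(1-\varepsilon)\,\frac{\lambda_j^p}{\sum_k\lambda_k^p}.$$
*For $p=0$, every miner receives $(1-\varepsilon)/m$.*

*Proof.* There are finitely many such distributions. If $\lambda_j>\lambda_k$, then $u_j/u_k\ge1>c_{jk}$. If $\lambda_j<\lambda_k$, then $u_j/u_k>\lambda_j/\lambda_k\ge c_{jk}$. The targets therefore have positive slack, and Theorem 3.3 applies. ∎

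The sponsor needs to know neither the hashrates nor the number of miners. Mining under several names gains nothing, since names never affect fees.

This is consistent with [5], where the square-root rule fails the Sybil-proofness axiom. That axiom evaluates a split by applying the rule to the split distribution. In our game, the split distribution describes miners who really act independently. A miner using many names still takes into account how each of its blocks affects its later revenue. We do not claim protection against a miner that can publicly commit parts of its hashrate to independent agents, in the sense of [8].

### 4.2. Economies of Scale

**Corollary 4.2.** *In every equilibrium of every plain mempool in U-COBG, rational miners $j\neq k$ satisfy*
$$\frac{u_k}{\lambda_k}\le\Big(1+\frac{\lambda_j}{\lambda_k}\Big)\frac{u_j}{\lambda_j}.$$
*For every distribution with distinct rational hashrates and every such pair, the factor is the best possible.*

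*Proof.* The inequality is Theorem 3.2(i). For tightness, take $u_k=1$, take $u_i=\lambda_i/(\lambda_i+\lambda_k)$ for the other rational miners, and take $u_0$ and $B$ large. This pair is admissible, because $u_k\ge u_i$ and $u_i/u_l\ge\min\{1,\lambda_i/\lambda_l\}$ for rational $i,l\ne k$. It attains equality, and Theorem 3.3 approximates it after scaling. ∎

For example, a $30\%$ miner earns at most $1\%$ more per unit of hashrate than a $0.3\%$ miner, however elaborate the multi-block opportunities in the mempool.

The bound depends on unpredictability. In the globally predictable game (G-COBG) of [1], the leaders of each epoch of $D$ rounds are announced at its start. In the locally predictable game (L-COBG), each miner learns only its own rounds. Strategies may then also depend on this information.

**Theorem 4.3 (A.5).** *Let $D=2$ and $\boldsymbol\lambda=(0,p,1-p)$ with $0<p<1/2$. In both G-COBG and L-COBG, a plain mempool of two transactions has an equilibrium with*
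$$u_1=\frac{p^2(2-p)}{1-p+p^2},\qquad u_2=1-u_1 .$$
*In particular, the ratio of $u_2/\lambda_2$ to $u_1/\lambda_1$ tends to infinity as $p\to0$.*

### 4.3. Timelock Bribing

Let a victim's transaction $x_1$ pay a fee $f>0$ and be valid from round $0$. Let a conflicting transaction $x_2$ be valid from round $T\ge1$. A *plain bribe of budget $\kappa f$*, where $\kappa>1$, consists of $x_2$ and finitely many transactions that depend on it. All pay plain fees, totalling at most $\kappa f$ on any chain.

Put $q=1-\lambda_0$. A myopic leader before round $T$ includes $x_1$, so $x_2$ is included with probability at most $q^T$. We call the bribe *fully successful* if this probability is attained.

**Theorem 4.4 (A.6).** *In U-COBG, let*
$$\kappa^*=\Big(m+\frac{\lambda_0}{\lambda_1}\Big)q^{-(T-1)} .$$
*(i) If a plain bribe is fully successful in some equilibrium, then $\kappa\ge\kappa^*$.*

*(ii) If $\kappa>\kappa^*+1$, or if $\lambda_0=0$ and $\kappa>\kappa^*$, then some plain bribe has a unique equilibrium, and it is fully successful.*

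The analysis of Bitcoin in [1, Section 4.1] takes the bribe to be $x_2$ alone. Full success then requires $\kappa\ge q^{-(T-1)}/\lambda_1$. This equals $\kappa^*$ for equal rational hashrates, but can otherwise be much larger.

Take $\boldsymbol\lambda=(0,0.01,0.49,0.5)$ and $\kappa=4$. The recursion in [1] gives censoring probability zero for every $T\ge69$. Here $\kappa^*=3$, so a plain bribe of the same budget censors with probability one for every $T$. A timelock that resists the single-transaction bribe therefore need not resist all plain bribes.

## 5. Related Work

*Timelock bribing.* Winzer, Herd and Faust [2] study bribing contracts, including one that pays each miner separately. Nadahalli, Khabbazian and Wattenhofer [3] and Tsabary et al. [4] analyse a single timelocked fee. Our blockchain games come from [1], which solves the single-fee case with myopic hashrate. That small miners include while large miners wait is known from [1], [3]. Theorem 4.4 obtains the effect of per-miner payments without naming any miner.

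*Axiomatic reward allocation.* Chen, Papadimitriou and Roughgarden [5] and Leshno and Strack [6] characterise proportional rewards through anonymity and robustness to splitting and merging. Their rules are static functions of the hashrates. Theorem 3.4 is a dynamic counterpart, and Theorem 3.3 shows that it does not survive an arbitrarily small relaxation of budget balance.

*Sybil-proof sharing.* Equal division without identities is known in richer mechanisms. Concave pro-rata games have a unique equilibrium, which is symmetric [7], and Mazorra and Della Penna [8] use pro-rata games to distribute nearly all of a reward among players who know their number. There, each payment depends on everybody's bids. In Corollary 4.1, miners only select transactions, and each payment is fixed in advance and final on inclusion.

*Advantages of size.* Block withholding can give a miner more than its proportional share [9]. Rewards for consecutive slots are a standard model of multi-block extractable value; see, for example, [10]. Theorem 4.3 uses this familiar effect. Corollary 4.2 bounds what remains when both withholding and prediction are unavailable.

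*Dynamic games.* Decomposing a payoff into current rewards and promised continuations is due to Abreu, Pearce and Stacchetti [11]. Enforcing play along the tangent half-spaces of a smooth set comes from Fudenberg, Levine and Maskin [12]. Starting from a small, varied set of terminal payoffs follows Benoît and Krishna [13], and eliciting commonly known parameters through a game tree is in the spirit of Moore and Repullo [14]. We borrow these ideas, but their theorems do not apply directly. Our continuations cannot depend on who moved, and this is the source of (P2).

*This work.* Earlier analyses of plain fees solve particular mempools. We determine what all of them can achieve in U-COBG.

## 6. Conclusion

In the unpredictable censor-only model, the revenues that plain fees can produce are described by explicit pairwise inequalities. These leave room for equal shares, but only for small economies of scale.

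Our constructions concern expressive power and are not practical proposals. They may contain exponentially many transactions, and they require miners to know the hashrates and solve the game. It remains open what polynomially many transactions can implement, whether one tree can approximate equal shares over a continuum of distributions, and which divisions are implementable in the predictable games.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.5

We use induction on the depth. Consider any equilibrium and any chain on which no root edge has been included. By induction, including edge $a$ gives a leader $j$ the payoff $f_a+V^a_j$. Let $M_j>0$ be the maximum of these payoffs.

Fees are positive, so waiting gives $j$ at most $M_j$, with equality only if $j$ is then almost surely the miner who includes a root edge. Suppose a rational $j$ waits with positive probability. Equality must then hold, so another rational miner $k$ surely waits if it leads the next round. By the same reasoning, $k$ is then almost surely the miner who includes a root edge. Since $k$ leads the next round with positive probability, this is a contradiction.

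Hence each leader $j$ includes $a_j$ at once. Conversely, this profile is an equilibrium, since no behaviour gives a leader $j$ more than $M_j$. Symmetry follows inductively from Definition 2.4. ∎

### A.2. Proof of Theorem 3.2

Condition (P1) is immediate. Let $f_i(h)$ be the expected fee of the block that $i$ chooses after $h$. Then $V_i(h)/\lambda_i$ is the expected sum of $f_i$ along the play starting at $h$. Since $f_0\ge f_k$ at every chain, (P3) follows. Likewise, miners with equal hashrates and equal strategies have equal payoffs.

Fix rational $j\ne k$. Let $J$ be a set of rational miners that contains $j$ but not $k$, and whose members all use $j$'s strategy. Let $\Lambda$ be its total hashrate, and put
$$c=\min\Big\{\frac{\lambda_j}{\lambda_k},\frac{\Lambda}{\Lambda+\lambda_k}\Big\},\qquad \Delta(h)=V_j(h)-cV_k(h).$$
We show that $\Delta\ge0$ everywhere. Taking $J=\{j\}$ then gives (i), and taking all rational miners of hashrate $\lambda_j\ne\lambda_k$ gives (ii).

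**One round.** Fix $h$. Let $V^i$ and $\Delta^i$ be the expected values of $V$ and $\Delta$ after a block drawn from $i$'s strategy. Then
$$\Delta(h)=\lambda_jf_j-c\lambda_kf_k+\sum_i\lambda_i\Delta^i .$$
Later play depends only on the chain, and neither miner gains by copying the other once. Thus
$$f_j+V_j^j\ge f_k+V_j^k,\qquad f_k+V_k^k\ge f_j+V_k^j,$$
which gives $\Delta^j-\Delta^k\ge(1-c)(f_k-f_j)$.

Let $\omega=c\lambda_k/(1-c)$. We have $\omega\le\Lambda$ because $c\le\Lambda/(\Lambda+\lambda_k)$. Let $\mu$ be a probability vector obtained from $\boldsymbol\lambda$ by moving mass $\omega$ from $J$ to $k$. As $\Delta^i=\Delta^j$ for $i\in J$,
$$\Delta(h)\ \ge\ (\lambda_j-c\lambda_k)f_j+\sum_i\mu_i\Delta^i\ \ge\ \sum_i\mu_i\Delta^i. \tag{1}$$

**The whole game.** We use induction on the number of transactions not included in $h$. Let $h_t$ be $h$ followed by $t$ empty blocks, and let $p_i^t$ be the probability that $i$ chooses a non-empty block after $h_t$. By induction, $\Delta\ge0$ after any such block. So (1) gives
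$$\Delta(h_t)\ge\Big(1-\sum_i\mu_ip_i^t\Big)\Delta(h_{t+1}).$$
Suppose $\Delta(h_0)<0$. Then every $\Delta(h_t)$ is negative and, as $\mu_k\ge\lambda_k$,
$$|\Delta(h_0)|\le|\Delta(h_t)|\prod_{s<t}(1-\lambda_kp_k^s). \tag{2}$$
Since $|\Delta|\le B$, it follows that $\sum_sp_k^s<\infty$.

Now condition on the first non-empty block after $h_t$, if there is one. After that block $\Delta$ is non-negative, and the block itself contributes negatively only if $k$ mines it. Hence $\Delta(h_t)\ge-B\sum_{s\ge t}p_k^s$, and the right-hand side tends to zero. This contradicts (2). ∎

### A.3. Proof of Theorem 3.3

A *rational type* $i$ consists of a distribution in $\mathcal L$ and a rational hashrate $\lambda_i$ occurring in it. It has total hashrate $\Lambda_i$ and contains $n_i=\Lambda_i/\lambda_i$ miners. If $\lambda_0>0$, so that $\mathcal L$ is a single distribution, we add a type $0$ with $\Lambda_0=\lambda_0$ and $n_0=1$. Otherwise, all terms with index $0$ below are omitted.

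Let $I$ be the set of types, and write $a\sim i$ if $a$ and $i$ belong to the same distribution. Thus $\sum_{a\sim i}\Lambda_a=1$. In this proof, a tree is called strict if it is strict under every distribution in $\mathcal L$. Such a tree $\tau$ has a value $V(\tau)\in\mathbb R^I$.

We work in $\mathbb R^I\times\mathbb R$ with the Euclidean norm and closed balls. Define:

- $\mathcal P$, the polyhedral cone of pairs $(u,B)$ that are admissible for every distribution in $\mathcal L$;
- $\mathcal K_n$, the set of pairs $(V(\tau),B)$ where $\tau$ is strict, has depth at most $n$, and has budget at most $B$.

By Lemma 2.5 and Theorem 3.2, $\mathcal K_n\subseteq\mathcal P$. Scaling all fees shows that $\mathcal K_n$ is closed under positive scaling. Attaching a copy of one strict tree to every leaf of another preserves strictness and adds the values. Hence $\mathcal K_n+\mathcal K_{n'}\subseteq\mathcal K_{n+n'}$.

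#### Step 1: An implementable ball

**Lemma A.1.** *Some $\mathcal K_{n_0}$ contains a ball of radius $3$.*

*Proof.* Let $L$ be the linear span of the values of strict trees. By the closure properties, every $w\in L$ has the form $V(\tau)-V(\tau')$. A single transaction of fee $1$ has value $\ell=(\lambda_i)_{i\in I}$, so $\ell\in L$. We show that $L=\mathbb R^I$.

Take $w=V(\tau)-V(\tau')\in L$. Let $W$ be the set of its entries on rational types, and suppose $0\notin W$. For a large constant $E$, build a root with one edge for each $r\in W\cup\{0\}$. Edge $r$ has fee $E-r^2/2$ and leads to a strict tree of value
$$(E+r)V(\tau)+(E-r)V(\tau').$$
Up to a term independent of $r$, a rational type $i$ receives $rw_i-r^2/2$ from edge $r$. It therefore strictly prefers $r=w_i$. Edge $0$ has the unique largest fee, so the tree is strict.

The tree stays strict if we slightly change the fee of one root edge, or attach a transaction with a small fee to every leaf below one root edge. Taking differences of values shows that, for each $r\in W$, the space $L$ contains
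$$\big(\lambda_i\mathbf 1\{i\text{ rational},\,w_i=r\}\big)_{i\in I}
\quad\text{and}\quad
\Big(\lambda_i\sum_{\substack{a\sim i\text{ rational}\\ w_a=r}}\Lambda_a\Big)_{i\in I}. \tag{3}$$
If type $0$ exists, changing the fee of edge $0$ shows that $L$ contains the unit vector $e_0$.

First apply this with $w=\ell$. Suppose two rational types agree on $\ell$ and on all vectors of the second kind in (3). They then have the same hashrate, and their distributions have the same total hashrate at every miner size, so they are the same type. Thus $L$ separates the rational types, and a generic $w\in L$ has distinct non-zero entries on them. For such a $w$, the vectors of the first kind in (3) give all remaining unit vectors. Hence $L=\mathbb R^I$.

The one-node tree gives $(0,1)\in\mathcal K_0$, so $\bigcup_n\mathcal K_n$ contains a basis of $\mathbb R^I\times\mathbb R$. All positive combinations of this basis lie in a single $\mathcal K_{n_0}$. They form a non-empty open cone, which contains arbitrarily large balls. ∎

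#### Step 2: One round of choices

A *menu* assigns to each type $a\in I$ a fee $f_a\ge0$ and a *step* $\delta^a=(d^a,-b_a)\in\mathbb R^I\times\mathbb R$ with $b_a\ge f_a$, such that:

- **(M1)** $\lambda_if_i+\sum_{a\sim i}\Lambda_ad_i^a=0$ for all $i$;
- **(M2)** $f_i+d_i^i\ge f_a+d_i^a$ for all rational $i$ and all $a\ne i$;
- **(M3)** $f_0\ge f_a$ for all $a\ne0$, if type $0$ exists.

The step is the change in promised revenues and remaining budget when option $a$ is chosen. A menu is *strict* if its fees are positive and (M2) and (M3) hold strictly.

Menus form a closed convex cone. A strict menu exists: take $f_a=1$ for rational $a$, $f_0=2$, $b_a=f_a$ and $d_i^a=2\cdot\mathbf 1\{a=i\}-2\Lambda_i-\lambda_if_i$.

For a strict menu and any point $\xi=(u,B)$,
$$\xi+\delta^a\in\mathcal K_n\text{ for all }a\quad\Longrightarrow\quad\xi\in\mathcal K_{n+1}. \tag{4}$$
Indeed, give the root an edge of fee $f_a$ leading to a tree for $\xi+\delta^a$, for each $a$. By (M2) and (M3), each type strictly prefers its own edge. By (M1), the value is $u$. Every path pays at most $f_a+B-b_a\le B$.

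**Lemma A.2.** *Let $\nu=((\nu_i)_{i\in I},\beta)$ satisfy $\nu\cdot(u,B)<0$ for some $(u,B)\in\mathcal P$. Then there is a menu whose* scores *$s_a=\nu\cdot\delta^a$ are all positive.*

*Proof.* If $\beta<0$, take $f_a=0$, $d^a=0$ and $b_a=1$. Assume from now on that $\beta\ge0$, so some $\nu_i$ is negative. We always take $b_a=f_a$.

**A single distribution.** Given fees satisfying (M3), start with
$$d_i^a=\bar f-f_a-\lambda_if_i,\qquad\text{where }\bar f=\sum_a\Lambda_af_a .$$
This is a menu. Its scores are
$$s_a=-\Big(\beta+\sum_i\nu_i\Big)f_a+\text{const}. \tag{5}$$
By (M1), the mean score depends only on the fees:
$$G:=\sum_a\Lambda_as_a=-\sum_i(\nu_i\lambda_i+\beta\Lambda_i)f_i .$$

An *adjustment* $(i,a,t)$ subtracts $t$ from $d_i^a$ and then adds $t\Lambda_a$ to $d_i^{a'}$ for every $a'$. It preserves (M1), and hence $G$. It preserves (M2) if $i$ is rational, $a\neq i$ and $t\ge0$, and also if $i=0$ with $a$ and $t$ arbitrary. Relative to the other scores, it changes $s_a$ by $-t\nu_i$. In this relative sense:

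- a negative rational entry $\nu_i$ lets us raise any score other than $s_i$;
- a positive rational entry $\nu_i$ lets us lower any score other than $s_i$;
- a non-zero $\nu_0$ lets us move any score in either direction.

*Case 1: $\nu_0\ne0$, or two rational entries are negative, or two are positive.* Adjustments can make all scores equal, and hence equal to $G$. Take $f_i=u_i/\lambda_i$, which satisfies (M3) by (P3). By (P1),
$$G=-\sum_i\nu_iu_i-\beta\sum_in_iu_i\ge-\nu\cdot(u,B)>0 .$$

In the remaining cases, $\nu_0$ is zero or absent and exactly one entry $\nu_k$ is negative. Scale $\nu$ so that $\nu_k=-1$, and note that $u_k>0$. Take $f_k=f_0=1$ and all other fees zero. The mean score is then
$$G_0=\lambda_k-\beta(\Lambda_k+\lambda_0).$$

*Case 2: no entry $\nu_i$ is positive.* By (P1) and (P3),
$$u_k>\beta B\ge\beta(\Lambda_k+\lambda_0)u_k/\lambda_k .$$
So $G_0>0$, and in particular $\beta<1$. By (5), $s_k$ is a largest score. Raise the others to its level, after which all scores equal $G_0$.

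*Case 3: exactly one entry $\nu_j=\gamma$ is positive.* Write $c=c_{jk}$. We have $u_k>\gamma u_j+\beta B$ and $B\ge n_ju_j+n_ku_k+u_0$. Substituting $u_j\ge cu_k$ and $u_0\ge\lambda_0u_k/\lambda_k$, and multiplying by $\lambda_k/u_k$, gives
$$G_0>\lambda_kc\,(\gamma+\beta n_j). \tag{6}$$
Scores other than $s_j$ and $s_k$ can be moved in both directions, and we always set them equal to $s_k$.

If $c=\lambda_j/\lambda_k$, use $f_j=1$ instead of $f_j=0$. Then $s_j=s_k$ by (5). All scores equal $G_0-\gamma\lambda_j-\beta\Lambda_j$, which is positive by (6).

Otherwise $c=\Lambda_j/(\Lambda_j+\lambda_k)$, and we keep $f_j=0$. By (5), $s_j-s_k=\gamma+\beta-1$. If this is not positive, raise $s_j$ so that all scores equal $G_0>0$. If it is positive, the smallest score is $G_0-\Lambda_j(\gamma+\beta-1)$. Since $G_0\le\lambda_k$, inequality (6) gives $c(\gamma+\beta)<1$. Therefore
$$\Lambda_j(\gamma+\beta-1)<\Lambda_j(1-c)(\gamma+\beta)=\lambda_kc(\gamma+\beta)<G_0,$$
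and all scores are again positive.

**Several distributions.** There is now no type $0$. Choose $k$ with $\nu_k<0$. Call a type *inside* if it belongs to the distribution of $k$, and *outside* otherwise.

Suppose first that $\nu_i=0$ for every outside type. Take the menu just constructed for the inside types, and fix one of its options $a^*$. For outside $i$ and inside $a$, set $d_i^a=(1-\lambda_i)f_{a^*}-f_a$. Then give every outside type a copy of option $a^*$. Outside types are indifferent among all options, (M1) holds, and the set of scores is unchanged.

Suppose instead that $\nu_i\ne0$ for an outside type $i$. Give all inside types the same option $A$, with fee $0$, and all outside types the same option $O$, with fee $1$. Let $d^A$ be zero except for $d_i^A=\operatorname{sign}(\nu_i)(1-\lambda_i)$. For $H\ge1$, let
$$d_l^O=\begin{cases}-\lambda_l,& l\text{ outside},\\ -1,& l\text{ inside},\ l\ne k,\\ -H,& l=k.\end{cases}$$
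Condition (M1) is immediate. For (M2), an inside type gets $0$ from $A$ and at most $0$ from $O$. An outside type $l$ gets $1-\lambda_l$ from $O$ and at most that from $A$.

The score of $A$ is $|\nu_i|(1-\lambda_i)$, which is positive because every distribution has at least two miners. The score of $O$ is positive for large $H$, since $\nu_k<0$. ∎

We need a quantitative form of this lemma. For a unit vector $\nu$, let $g(\nu)$ be the maximum of $\min_as_a$ over menus whose steps have norm at most $1$, and let
$$\psi(\nu)=\max\{-\nu\cdot y:\ y\in\mathcal P,\ |y|\le1\}.$$
Both maxima are over compact semi-algebraic sets containing zero. So $g$ and $\psi$ are non-negative, continuous and semi-algebraic. By Lemma A.2 and scaling, $g(\nu)=0$ implies $\psi(\nu)=0$.

Łojasiewicz's inequality [15, Corollary 2.6.7] states that if $g,\psi$ are continuous semi-algebraic functions on a compact semi-algebraic set and $g^{-1}(0)\subseteq\psi^{-1}(0)$, then $|g|\ge\theta|\psi|^\alpha$ for some $\theta>0$ and some integer $\alpha\ge1$. Hence, on the unit sphere,
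$$g(\nu)\ge\theta\,\psi(\nu)^\alpha, \tag{7}$$
where $\theta$ and $\alpha$ depend only on $\mathcal L$.

If $g(\nu)>0$, there is also a *strict* menu with steps of norm at most $1$ and scores at least $g(\nu)/2$. It is a convex combination of an optimal menu with a suitably scaled strict one.

#### Step 3: Moving the ball

Let $\xi_0$ be the centre of the ball in Lemma A.1, and let $\xi^*=(u,1)$ collect the targets. The target has slack $\varepsilon$ in the finitely many linear inequalities defining $\mathcal P$. Hence there is $t=O(1/\varepsilon)$, $t>0$, with $t\xi^*-\xi_0\in\mathcal P$. All implied constants depend only on $\mathcal L$.

Consider the segment from $\xi_0$ to $t\xi^*$. Each of its points $z$ lies in $\xi_0+\mathcal P$, so the ball of radius $3$ around $z$ lies in $\mathcal P$. Put
$$R=3+\max\{|\xi_0|,|t\xi^*|\}=O(1/\varepsilon),\qquad
\rho=\min\Big\{\frac1{2R},\ \frac{\theta}{2(2R)^\alpha}\Big\}.$$

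**Lemma A.3.** *If $z$ is on the segment and the unit ball around $z$ lies in $\mathcal K_n$, then the ball of radius $1+\rho^2/3$ around $z$ lies in $\mathcal K_{n+1}$.*

*Proof.* Let $\xi$ be at distance $r\in(1,1+\rho^2/3]$ from $z$, and put $\nu=(z-\xi)/r$. Whenever $|\delta|\le1$ and $\nu\cdot\delta\ge\rho$,
$$|\xi+\rho\delta-z|^2\le r^2-2r\rho^2+\rho^2\le r^2-\rho^2\le1,$$
and so $\xi+\rho\delta\in\mathcal K_n$.

If $|\nu\cdot\xi|\ge1/2$, one of the vectors $\delta=\pm\xi/R$ qualifies. A positive multiple of $\xi$ then lies in $\mathcal K_n$, and hence so does $\xi$.

Otherwise, $\nu\cdot(\xi-\nu)<-1/2$. The point $\xi-\nu$ is within distance $3$ of $z$, so it lies in $\mathcal P$ and has norm at most $R$. Thus $\psi(\nu)\ge1/(2R)$. By (7), there is a strict menu with $|\delta^a|\le1$ and $\nu\cdot\delta^a\ge\rho$ for all $a$. Scaling this menu by $\rho$ and applying (4) gives $\xi\in\mathcal K_{n+1}$. ∎

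Each additional level therefore moves an implementable unit ball a distance $\rho^2/3$ along the segment, whose length is at most $2R$. Hence $t\xi^*\in\mathcal K_n$ for
$$n=n_0+\lceil6R/\rho^2\rceil=O\big(\varepsilon^{-(2\alpha+1)}\big).$$
Dividing all fees by $t$ gives $\xi^*\in\mathcal K_n$. ∎

### A.4. Proof of Theorem 3.4

Let $\sigma_i$ be the equilibrium strategies, and let a rational miner $j$ deviate to
$$\pi=\sum_{i\ne j}\frac{\lambda_i}{1-\lambda_j}\,\sigma_i .$$
After every chain, the next block has distribution $\pi$ both conditionally on $j$ leading and conditionally on $j$ not leading. So $j$ receives a fraction $\lambda_j$ of the expected total fees.

Every finite chain of positive probability under the deviation also has positive probability in equilibrium. The total paid is therefore still $B$, which gives $u_j\ge\lambda_jB$. If $\lambda_0>0$, then (P3) gives $u_0\ge\lambda_0B$. Since $\sum_ju_j\le B$, equality holds throughout. ∎

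### A.5. Proof of Theorem 4.3

With two miners and $\lambda_0=0$, a miner's own rounds reveal the whole schedule, so the two games coincide. Take a transaction $x$ of fee $0$, and a transaction $y$ of fee $1$ that becomes valid one round after $x$ is included. Consider these strategies:

- Every leader includes $y$ when it is valid.
- In the first round of an epoch, the leader includes a pending $x$ exactly when it also leads the second round.
- In the second round, miner $1$ includes a pending $x$ and miner $2$ does not.

Conditioning on the schedule of the first epoch gives
$$u_1=p^2+(1-p)p\cdot p+p(1-p)\,u_1,$$
which is the stated formula. Almost surely $y$ is eventually included, so $u_2=1-u_1$. The inequality $u_1<p$ is equivalent to $(1-2p)(1-p)>0$. Hence $u_1<p$ and $u_2>1-p$.

We now check each decision. Including $y$ gives the maximal payoff $1$, as does including $x$ in the first round of an epoch when the same miner leads the second. Including $x$ in the first round when the other miner leads the second gives $0$, so waiting is optimal. In the second round, including $x$ gives miner $j$ the payoff $\lambda_j$, while waiting gives $u_j$. The prescribed choices are therefore optimal.

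Thus no single-round deviation is profitable. Iterating these inequalities bounds the revenue from any deviation over any finite horizon, because continuation values are non-negative. Monotone convergence extends the bound to the whole game. ∎

### A.6. Proof of Theorem 4.4

(i) Let $h$ be the chain of $T$ empty blocks. Full success requires every rational leader to skip $x_1$ on the way to $h$. A rational leader $j$ in round $0$ could take $f$ instead, so $q^{T-1}V_j(h)\ge f$. If $\lambda_0>0$, Theorem 3.2 also gives $V_0(h)\ge\lambda_0V_1(h)/\lambda_1$. At most $\kappa f$ is paid after $h$, and summing over the miners yields $\kappa\ge\kappa^*$.

(ii) Choose $A$ slightly above $fq^{-(T-1)}$, and set $u_j=A$ for all rational $j$. If $\lambda_0>0$, choose $u_0$ slightly above $\lambda_0A/\lambda_1$. Choose $B$ slightly above $\sum_ju_j$. The pair $(u,B)$ has positive slack, and $B$ can be made arbitrarily close to $\kappa^*f$. By Theorem 3.3 and scaling, some strict tree of budget at most $B$ has value $u$.

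Attach this tree below $x_2$. Give $x_2$ a fee slightly above $f$ if $\lambda_0>0$, and a small positive fee otherwise. By the assumption on $\kappa$, these choices can be made within the budget $\kappa f$.

From round $T$ on, the game is a strict tree with root edges $x_1$ and $x_2$, in which every leader chooses $x_2$. Lemma 2.5 gives a unique continuation, with $V_j(h)\ge A$ for all rational $j$. By backward induction, a rational leader who skips $x_1$ in round $t<T$ receives at least $q^{T-1-t}A>f$. Every rational leader therefore strictly prefers to skip. The equilibrium is unique, and $x_2$ is included with probability $q^T$. ∎
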